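# Matrix–Vector Complexity of Symmetric and Nonsymmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to accelerate Nonnegative Matrix Factorization (NMF) and its symmetric variant (SymNMF) is to factor a randomized rank-$l$ approximation of the input. The guarantee available for this method is a constant factor times the optimal rank-$k$ error. We determine how far this can be improved, first for the method itself and then for every algorithm that reads the input through matrix–vector products.

For $k\ge2$ and $l/k$ large, the method has worst-case ratio $1+\Theta(\sqrt{k/l})$ for any fixed number of power iterations, so a ratio of $1+\varepsilon$ takes rank $\Theta(k/\varepsilon^2)$. A corrected method reaches this ratio with $O((k/\varepsilon)\log(k\kappa/\varepsilon))$ products in two passes, where $\kappa$ bounds the norm of the input divided by the optimal error. For $k\ge6$ and small $\varepsilon$, every adaptive randomized algorithm needs $k/\varepsilon$ products up to a factor polylogarithmic in $1/\varepsilon$, and $\Omega(k/\varepsilon)$ products when $k\ge1/\varepsilon$. This holds even for nonnegative positive semidefinite inputs with $\kappa$ polynomial in $k/\varepsilon$. All three results cover NMF and SymNMF. They count products only, and the upper bounds use global optimization.

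## 1. Introduction

We prove nearly matching bounds on the number of matrix–vector products needed to solve NMF and SymNMF to relative error. Products with the data matrix $X$ dominate the cost of most algorithms for these problems. Hayashi, Aksoy, Ballard and Park [12] reduce this cost with a low-rank approximate input (LAI). They compute a rank-$l$ approximation $B$ of $X$ with the Randomized Range Finder and then factor $B$. Their analysis, following [20], bounds the resulting error by $\upsilon+2\|X-B\|_F$, where $\upsilon$ is the optimal error.

When $X$ has a long flat spectral tail, this bound stays near $3\upsilon$ even for $l\gg k$. It does not tell us what oversampling buys, or whether the same products could be put to better use. For unconstrained rank-$k$ approximation the answer is known: a ratio of $1+\varepsilon$ takes $\widetilde\Theta(k/\varepsilon^{1/3})$ products in large dimension [4, 5, 19]. We show that nonnegativity changes the exponent.

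We establish the following for both NMF and SymNMF:

- a lower bound of $\Omega\big(k/(\varepsilon\log^{16}(e+\frac1{k\varepsilon}))\big)$ products for all adaptive algorithms, when $k\ge6$ and $\varepsilon$ is small;
- an upper bound of $O((k/\varepsilon)\log(k\kappa/\varepsilon))$ products, independent of the size of $X$, where $\kappa=\|X\|_F/\upsilon$ and other computation is not counted;
- the order $1+\Theta(\sqrt{k/l})$ of the worst-case ratio of LAI, when $k\ge2$, $l/k$ is large, and the compressed problem is solved optimally.

Section 2 fixes the model, states the theorems and reviews related work. Section 3 analyzes LAI. Section 4 gives the corrected method, and Section 5 proves the lower bound, which is our main result. Appendix A collects the standard results that we use.

## 2. Preliminaries

We first define the two problems and recall the range finder, and then state our results. Table 1 lists the notation used throughout. Other symbols are local to a section.

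| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\langle A,B\rangle$ | $\operatorname{tr}(A^TB)$ | $\sigma_i(A)$ | $i$th largest singular value |
| $A\oplus B$ | block diagonal matrix | $\odot$, $\lvert x\rvert$ | entrywise product, absolute value |
| $c,C$ | positive absolute constants | $a\lesssim b$ | $a\le Cb$ |

*Table 1: Notation.*

Let $X\in\mathbb R^{m\times n}$. For NMF the feasible set is $\mathcal F=\{WH^T:W\in\mathbb R_+^{m\times k},H\in\mathbb R_+^{n\times k}\}$. For SymNMF, $X$ is symmetric and we also require $W=H$. In either case put
$$\upsilon=\min_{Y\in\mathcal F}\|X-Y\|_F,\qquad \kappa=\|X\|_F/\upsilon .$$
A matrix is *doubly nonnegative* if it is positive semidefinite and entrywise nonnegative. We write
$$\operatorname{gain}_M(Y)=2\langle M,Y\rangle-\|Y\|_F^2=\|M\|_F^2-\|M-Y\|_F^2 .$$
We often use the elementary bounds
$$\sum_{i>k}\sigma_i(X)^2\le\upsilon^2,\qquad |\langle M,Y\rangle|\le\sqrt{\operatorname{rank}Y}\,\|M\|_2\|Y\|_F. \tag{2.1}$$
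The second implies $\operatorname{gain}_M(Y)\le\operatorname{rank}(Y)\|M\|_2^2$.

An algorithm with $T$ *products* makes at most $T$ queries $v\mapsto Xv$ or $v\mapsto X^Tv$ and returns the factors. The answers are exact. Queries may be randomized and may depend on earlier answers.

### 2.1 Low-rank Approximate Inputs

The Randomized Range Finder [11] draws a standard Gaussian $\Omega\in\mathbb R^{n\times l}$ and returns the orthogonal projector $P$ onto the range of $(XX^T)^qX\Omega$, for a fixed $q\ge0$. A *rank-$l$ input* is any of the following: $B=PX$, $B=PXP$ for symmetric $X$, or a rank-$l$ truncated SVD of $X$. The second is the input used by LAI-SymNMF in [12]. An *LAI solution* is a minimizer of $\|B-Y\|_F$ over $\mathcal F$.

For $l\ge4k$ and $r=\lfloor l/2\rfloor$, (2.1) gives $\sigma_{r+1}(X)\le2\upsilon/\sqrt l$. Theorem A.1 then yields
$$\mathbb E\|X-PX\|_2\lesssim\upsilon/\sqrt l\quad\text{for every }q,\qquad \mathbb E\|X-PX\|_F\lesssim\upsilon\quad\text{for }q=0. \tag{2.2}$$

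### 2.2 Main Results

Each theorem holds for NMF and for SymNMF.

**Theorem 2.1.** *Fix any of the three kinds of rank-$l$ input, and any $q\ge0$.*

*(a) If $l\ge4k$, then for every $X$, with probability at least $0.9$, every LAI solution satisfies $\|X-\hat Y\|_F\le(1+C\sqrt{k/l})\upsilon$.*

*(b) If $k\ge2$ and $l\ge Ck$, there is a doubly nonnegative $X$ with $\kappa\le C$ for which, with probability at least $0.9$, every LAI solution satisfies $\|X-\hat Y\|_F\ge(1+c\sqrt{k/l})\upsilon$.*

**Theorem 2.2.** *Let $l\ge4k$. There is an algorithm that makes $3l+O(1)$ products in two passes and, with probability at least $0.9$, returns $\hat Y\in\mathcal F$ with*
$$\|X-\hat Y\|_F\le\Big(1+C\,\frac kl\log(l\kappa)\Big)\upsilon .$$
*If $\upsilon=0$, it returns an exact factorization almost surely.*

For $\varepsilon\le1/2$, a ratio of $1+\varepsilon$ therefore follows once $l\ge C(k/\varepsilon)\log(k\kappa/\varepsilon)$.

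**Theorem 2.3.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for $k\ge6$ and $0<\varepsilon\le\varepsilon_0$. Suppose that an algorithm with $T$ products achieves error at most $(1+\varepsilon)\upsilon$, with probability at least $2/3$, on every doubly nonnegative $X$ of order at most $k/\varepsilon$ with $\kappa\le(k/\varepsilon)^C$. Then*
$$T\ge\frac{c\,k}{\varepsilon\,\log^{16}\!\big(e+\frac1{k\varepsilon}\big)} .$$

For this class of inputs, Theorems 2.2 and 2.3 determine the complexity up to logarithmic factors. When $k\ge1/\varepsilon$ the gap is $O(\log k)$.

### 2.3 Related Work

#### 2.3.1 Randomized NMF

Zhou, Cichocki and Xie [20] proposed factoring a low-rank approximation, and randomized versions appear in [10, 12]. Chaudhry and Rebrova [6] prove constant-factor guarantees for minimizers of compressed objectives. For problems such as $k$-means, where the approximant is an orthogonal projection of $X$, Cohen et al. [7] show that a truncated SVD of rank $\lceil k/\varepsilon\rceil$ suffices. By Theorem 2.1(b), this does not extend to NMF. Part (a) is a standard perturbation argument of the kind used by Achlioptas and McSherry [1], and we include it to show that (b) is sharp.

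#### 2.3.2 Matrix–Vector Complexity

For unconstrained approximation, the $\widetilde O(k/\varepsilon^{1/3})$ upper bound is due to Bakshi, Clarkson and Woodruff [4]. Lower bounds were proved at rank one in [4, 5] and for all ranks by Zhang et al. [19]. Amsel et al. [2] treat general matrix families in terms of covering numbers. Applied to all pairs of factors, their bounds grow with the size of $X$. We know of no earlier lower bound that separates relative-error NMF from unconstrained approximation in this model.

#### 2.3.3 Techniques

Section 4 combines deflation and trace estimation, as in Hutch++ [13], with Dudley's chaining method [9]. It compares projections through variational inequalities, as do [8, 12]. Section 5 uses the spiked Wigner model and truncated likelihood ratios, following Simchowitz, El Alaoui and Recht [15]. Our spike has a generative prior in the sense of [3], with a cosine activation like that of [16]. The rigidity argument uses rectangle coverings [18], in the spirit of Shitov's gadgets for nonnegative rank [14].

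## 3. Approximation Errors for Low-rank Approximate Input

This section proves Theorem 2.1.

*Proof of Theorem 2.1(a).* Let $E=X-B$ and let $Y^*$ be optimal for $X$. Since $\hat Y$ is optimal for $B$,
$$\|X-\hat Y\|_F^2-\upsilon^2\le2\langle E,Y^*-\hat Y\rangle\le2\sqrt{2k}\,\|E\|_2\,(\|X-\hat Y\|_F+\upsilon).$$
Thus $\|X-\hat Y\|_F\le\upsilon+2\sqrt{2k}\|E\|_2$. For the truncated SVD, $\|E\|_2\lesssim\upsilon/\sqrt l$ by (2.1). For the other inputs this holds with probability $0.9$ by (2.2), Markov's inequality, and $\|X-PXP\|_2\le2\|X-PX\|_2$. ∎

### 3.1 A Near Tie

The example has two competing factorizations, and eigenvalues too small for $B$ to retain decide between them. We call a rank-one summand $w_jh_j^T$ of $WH^T$ a *term*.

**Lemma 3.1.** *If $M$ is block diagonal, then $\operatorname{gain}_M$ has a maximizer in $\mathcal F$ each of whose terms is supported on a single diagonal block.*

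*Proof.* Take a maximizer with terms $T_j$. Let $T_{jb}$ be the part of $T_j$ in diagonal block $b$, and let $s_{jb}=\|T_{jb}\|_F$. By Cauchy–Schwarz, $s_j=\sum_bs_{jb}\le\|T_j\|_F$. Independently for each $j$, replace $T_j$ by $(s_j/s_{jb})T_{jb}$ with probability $s_{jb}/s_j$, or by zero if $s_j=0$. This preserves feasibility.

The mean of the new term is the block diagonal part of $T_j$, so $\langle M,T_j\rangle$ is unchanged in expectation. The norm of each term does not increase. By nonnegativity, the expected inner product of two distinct terms does not increase either. Hence the expected gain does not decrease. ∎

Define
$$A=\begin{bmatrix}26&34&14&1\\34&90&74&14\\14&74&90&34\\1&14&34&26\end{bmatrix},\qquad H_0=\begin{bmatrix}1&0\\2&1\\1&2\\0&1\end{bmatrix},\qquad v=\frac1{\sqrt{82}}\begin{bmatrix}4\\-5\\5\\-4\end{bmatrix}.$$
Then $Av=0$. The other eigenvalues of $A$ are $41$ and $(191\pm\sqrt{27985})/2$, all in $[11,180]$. Put $A_t=A+tvv^T$, which is doubly nonnegative for $0\le t\le1$.

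**Lemma 3.2.** *Let $k\ge2$, $p=\lfloor k/2\rfloor$ and $0<\delta\le1$. There are $b\in[36,41]$ and $\Gamma$ such that, for*
$$S_t=\underbrace{A_t\oplus\cdots\oplus A_t}_{p}\oplus\,bI_{k-p},$$
*the maximum gain is $\Gamma$ at $t=0$ and at least $\Gamma+k\delta/7$ at $t=\delta$. Moreover, every feasible $Y$ satisfies*
$$\operatorname{gain}_{S_\delta}(Y)\le2\Gamma-\operatorname{gain}_{S_0}(Y). \tag{3.1}$$

*Proof.* Let $\gamma_i(t)$ be the maximum gain for $A_t$ with $i$ terms. By Perron–Frobenius, $\gamma_1(t)=\gamma_1:=\|A\|_2^2$.

With $x=(3,-1,-1,3)^T$ and $y=(1,-1,1,-1)^T$ we have
$$A+9(e_1e_4^T+e_4e_1^T)=18H_0H_0^T+xx^T-yy^T .$$
The vectors $x$ and $y$ are orthogonal to each other and to the columns of $H_0$, so this matrix has eigenvalues $180,36,20,-4$. Increasing entries of $A$ cannot decrease the gain of a nonnegative matrix. Eckart–Young therefore gives $\gamma_2(0)\le180^2+36^2$. Equality holds at $Y_2=18H_0H_0^T$, because its $(1,4)$ entry is zero. Thus $\|A\|_F^2=33914=\gamma_2(0)+218$.

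The function $\gamma_2$ is convex, and $v^TY_2v=18/41$. Hence $\gamma_2$ is increasing on $[0,1]$ and
$$\gamma_2(\delta)-\gamma_2(\delta/2)\ge\gamma_2(\delta/2)-\gamma_2(0)\ge18\delta/41 .$$
Set $b^2=\gamma_2(\delta/2)-\gamma_1$. Then $b\ge36$, and $b\le41$ by Eckart–Young.

For $t\le\delta/2$ and every $i\ge0$ we have $\gamma_i(t)\le\gamma_1+(i-1)b^2$. This is immediate for $i\le2$. For $i\ge3$ it follows from $\|A_t\|_F^2\le\gamma_2(0)+219$. A $1\times1$ block with $i$ terms gains at most $ib^2$. By Lemma 3.1, the gain for $S_t$ is at most $\Gamma=p\gamma_1+(k-p)b^2$, and one term per block attains this value.

At $t=\delta$, give two terms to each copy of $A_\delta$ and the remaining $k-2p$ terms to $1\times1$ blocks. The gain is at least $\Gamma+18p\delta/41\ge\Gamma+k\delta/7$. Finally, $\operatorname{gain}_{S_\delta}+\operatorname{gain}_{S_0}=2\operatorname{gain}_{S_{\delta/2}}\le2\Gamma$. ∎

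### 3.2 Hiding the Deciding Eigenvalues

*Proof of Theorem 2.1(b).* Let $K$ be a large integer constant, $l\ge K^3k$ and $\delta=\sqrt{k/l}$. Implied constants below do not depend on $K$.

Take $X=S_\delta\oplus\delta I_{Kl}$ for the range finder and $X=S_\delta\oplus2\delta I_{Kl}$ for the truncated SVD. Then $k\lesssim\upsilon^2\le\|X\|_F^2\lesssim Kk$. Put $X_0=S_0\oplus0$ and $F=B-X_0$, and let the subscript $11$ denote the leading block. We claim that, with probability $0.9$,
$$\|F\|_2\lesssim\delta\sqrt K,\qquad\|F_{11}\|_F\lesssim\delta\sqrt{k/K}. \tag{3.2}$$
For the truncated SVD this holds because $\|F\|_2=2\delta$ and $F_{11}=0$.

For the range finder, take a thin eigendecomposition $X_0=UDU^T$, where $U$ has at most $2k$ columns. Then $X=X_0+\delta\Pi$ with $\Pi=I-UU^T$. The range of $P$ contains the columns of
$$X^{2q+1}\Omega(U^T\Omega)^\dagger D^{-2q-1}=U+\delta^{2q+1}\Pi\Omega(U^T\Omega)^\dagger D^{-2q-1}.$$
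Hence $\eta:=\|(I-P)U\|_2\le\delta\|\Pi\Omega\|_2\|(U^T\Omega)^\dagger\|_2$. The two factors are independent, so Theorem A.1 gives $\eta\lesssim\delta\sqrt K$ with probability $0.95$.

Write $F=(PX_0P-X_0)+\delta P\Pi P$, omitting the right factors $P$ if $B=PX$. The first part has rank at most $4k$ and norm $O(\eta)$. The second has rank at most $l$ and norm at most $\delta$. This proves the first bound in (3.2), and also $\|F\|_F^2\lesssim\delta^2l$. Since $\|I-U^TPU\|_2=\eta^2$ and $\|\Pi PU\|_2\le\eta$,
$$\|U^TFU\|_F\lesssim\sqrt k\,\eta^2\lesssim\delta\sqrt{k/K}.$$

Let the columns of $V$ be the $p$ copies of $v$, so that $[U\ V]$ is an orthonormal basis for the leading coordinates. The law of $F$ is invariant under conjugation by rotations of $\operatorname{range}\Pi$, which has dimension $Kl+p$. By Markov's inequality, with probability $0.95$,
$$\|FV\|_F^2+\|V^TF\|_F^2\lesssim\frac{k}{Kl}\|F\|_F^2.$$
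Together these bounds prove (3.2).

Now let $\hat Y$ be an LAI solution and let $Y_0$ be optimal for $S_0$. Both have nonnegative gain, so both have Frobenius norm $O(\sqrt k)$ by (2.1). Each of the three other blocks contributes at most $k\|F\|_2^2$ to $\operatorname{gain}_B(\hat Y)$. Using (3.2) and $K\delta\le K^{-1/2}$,
$$\Gamma-Ck\delta/\sqrt K\le\operatorname{gain}_B(Y_0\oplus0)\le\operatorname{gain}_B(\hat Y)\le\operatorname{gain}_{S_0}(\hat Y_{11})+Ck\delta/\sqrt K .$$
By (3.1),
$$\operatorname{gain}_X(\hat Y)\le\operatorname{gain}_{S_\delta}(\hat Y_{11})+4k\delta^2\le\Gamma+Ck\delta/\sqrt K .$$
The optimal gain for $X$ is at least $\Gamma+k\delta/7$. For a large enough $K$ we obtain $\|X-\hat Y\|_F^2-\upsilon^2\ge k\delta/10\ge c\delta\upsilon^2/K$. ∎

**Discussion.** A nonnegative factorization need not lie in the range of the matrix that it approximates, as $v^TY_2v>0$ shows. Discarded eigenvalues of size $\delta$ therefore change its gain to first order in $\delta$. The next section estimates this first-order term.

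## 4. NMF via a Corrected Low-rank Input

This section proves Theorem 2.2. We use $B$ to define a small set of candidates, and fresh products to choose among them. We may assume $l\le\min(m,n)$, since otherwise we can read all of $X$.

**Algorithm Corrected-LAI.**

1. Draw standard Gaussian $\Omega,G\in\mathbb R^{n\times l}$ and $G_0\in\mathbb R^{n\times800}$. Compute $X\Omega$, $XG$ and $XG_0$.
2. Compute $B=PX$ with $q=0$, using at most $l$ products with $X^T$. For $E=X-B$, the matrices $EG$ and $EG_0$ are now known.
3. Set $\nu=C_0\big(\|EG_0\|_F/\sqrt{800}+\min_{Y\in\mathcal F}\|B-Y\|_F\big)$ and $\beta=\nu/\sqrt l$. If $\nu=0$, return a factorization of $B$.
4. Return a point of the set $\mathcal C$ in (4.2) that minimizes $\|B-Y\|_F^2-2\operatorname{est}(Y)$ to within $\beta^2$, where $\operatorname{est}$ is defined in (4.4). If $\mathcal C$ is empty, return zero.

By Chebyshev's inequality, $\|EG_0\|_F/\sqrt{800}$ is within a factor two of $\|E\|_F$ with probability $0.99$. The minimum in step 3 differs from $\upsilon$ by at most $\|E\|_F$. By (2.2), for a large constant $C_0$ and with probability $0.95$,
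$$\upsilon+\|E\|_F\le\nu\lesssim\upsilon,\qquad\|E\|_2\le\beta. \tag{4.1}$$
If $\upsilon=0$, then $B=X$ almost surely and step 3 succeeds. From now on let $\upsilon>0$, and condition on $\Omega$ and $G_0$ satisfying (4.1).

### 4.1 The Candidate Set

Let $\Pi_W(M)$ be the result of projecting each column of $M$ onto the cone generated by the columns of $W$. Let $\mathcal C$ consist of the feasible $Y=WH^T$ with
$$\|Y-B\|_F\le\nu,\qquad\|Y-\Pi_W(B)\|_F\le\sqrt k\beta,\qquad\|Y^T-\Pi_H(B^T)\|_F\le\sqrt k\beta. \tag{4.2}$$

**Lemma 4.1.** *Every optimal solution $Y^*=WH^T$ lies in $\mathcal C$.*

*Proof.* For NMF, each factor is optimal given the other, so $Y^*=\Pi_W(X)$ and $Y^{*T}=\Pi_H(X^T)$. For SymNMF, the Karush–Kuhn–Tucker conditions say that $(HH^T-X)H$ is nonnegative and vanishes on the support of $H$. These are the optimality conditions of the convex problem $\min_{Z\ge0}\|X-HZ^T\|_F^2$ at $Z=H$, so the same identities hold.

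The map $\Pi_W$ is nonexpansive and depends only on the projection of its argument onto $\operatorname{range}W$. Hence $\|\Pi_W(X)-\Pi_W(B)\|_F\le\sqrt k\|E\|_2$, and likewise for $H$. Now apply (4.1). ∎

Put $\rho=\nu+\|B\|_F$ and $\Lambda=\log(l\rho/\nu)$. Then $\log l\le\Lambda\lesssim\log(l\kappa)$.

**Lemma 4.2.** *For each $r\ge k$, the set $\mathcal C$ contains a net of Frobenius radius $5\sqrt k(\beta+\sigma_{r+1}(B))$ with at most $\exp(Ckr\Lambda)$ points.*

*Proof.* We first compare two cones. Suppose that $R$ and $R'$ have columns of length one or zero, have nonnegative Gram matrices, and satisfy $\|R-R'\|_2\le\zeta$. Every $v$ in the cone of $R$ equals $Rh$ for some $h\ge0$ with $\|h\|\le\|v\|$. So $v$ is within $\zeta\|v\|$ of the cone of $R'$, and the same holds with the cones exchanged.

Let $v$ and $v'$ be the projections of $x$ onto the two cones. The variational inequality for projections shows that $\langle x-v,v'-v\rangle$ and $\langle x-v',v-v'\rangle$ are at most $\zeta\|x\|^2$. Adding them gives
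$$\|\Pi_R(x)-\Pi_{R'}(x)\|\le\sqrt{2\zeta}\,\|x\|. \tag{4.3}$$

Let $B_r=Q_1\Sigma Q_2^T$ be a truncated SVD of rank at most $r$, and put $\eta=\sqrt k(\beta+\sigma_{r+1}(B))$. For $Y=WH^T\in\mathcal C$, choose $U$ and $V$ with $k$ orthonormal columns whose ranges contain those of $W$ and $H$. Write $Y=UMV^T$. Let $R_W$ and $R_H$ be $U^TW$ and $V^TH$ with their nonzero columns normalized. Their Gram matrices are nonnegative. By (4.2),
$$\|MV^T-\Pi_{R_W}(U^TB_r)\|_F\le\eta,\qquad\|M^TU^T-\Pi_{R_H}(V^TB_r^T)\|_F\le\eta .$$

Assign to $Y$ the label $(U^TQ_1,V^TQ_2,R_W,R_H,M/\rho)$. It has at most $5kr$ coordinates and norm at most $3\sqrt k$. Partition the labels into $\exp(Ckr\Lambda)$ cells of diameter at most $\zeta=(\beta/7\rho)^2$.

If $Y$ and $Y'$ have labels in the same cell, then (4.3) bounds both $\|MV^T-M'V'^T\|_F$ and $\|UM-U'M'\|_F$ by $2\eta+3\sqrt\zeta\rho$. The identity
$$Y-Y'=U(MV^T-M'V'^T)+(UM-U'M')V'^T+U(M'-M)V'^T$$
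gives $\|Y-Y'\|_F\le4\eta+7\sqrt\zeta\rho\le5\eta$. Choose one candidate for each occupied cell. ∎

### 4.2 Estimating the Discarded Part

Let $J=\lceil\log_2(l/k)\rceil$ and $r_j=2^jk$. For $1\le j\le J$, let $\mathcal N_j$ be the net of Lemma 4.2 with $r=r_j$, and let $\delta_j$ be its radius. Its size is at most $e^{h_j}$, where $h_j=C_1kr_j\Lambda$ and $C_1\ge10$. Let $\mathcal N_0=\{Y_0\}$ for any $Y_0\in\mathcal C$, and put $\delta_0=2\nu$.

Let $\pi_j(Y)$ be a nearest point to $Y$ in $\mathcal N_j$, and put $D_j(Y)=\pi_j(Y)-\pi_{j-1}(Y)$. Obtain $D_j^\circ(Y)$ from $D_j(Y)$ by setting its $\lfloor h_j/l\rfloor$ largest singular values to zero. Define
$$\operatorname{est}(Y)=\frac1l\sum_{j=1}^J\langle EG,\,D_j^\circ(Y)G\rangle. \tag{4.4}$$
The matrices $D_j^\circ(Y)$ do not depend on $G$.

*Proof of Theorem 2.2.* Fix $j$ and one of the at most $e^{2h_j}$ possible values $D$ of $D_j(Y)$. By construction and (2.1),
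$$|\langle E,D-D^\circ\rangle|\le\beta\|D\|_F\sqrt{h_j/l},\qquad\|E^TD^\circ\|_F\le\beta\|D\|_F,\qquad\|E^TD^\circ\|_2\le\beta\|D\|_F\sqrt{l/h_j}.$$
Apply Theorem A.2 to $E^TD^\circ$ with $x=3h_j$ and take a union bound. With probability at least $1-\sum_j2e^{-h_j}\ge0.99$, for all $j$ and $D$,
$$\Big|\frac1l\langle EG,D^\circ G\rangle-\langle E,D\rangle\Big|\lesssim\beta(\delta_j+\delta_{j-1})\sqrt{h_j/l}. \tag{4.5}$$

Since $\sigma_i(B)\le\sigma_i(X)$, (2.1) gives $\sum_{j\ge1}r_j\sigma_{r_j+1}(B)^2\le2\upsilon^2$. Hence $\sum_{j=0}^Jr_j\delta_j^2\lesssim k\nu^2$. By Cauchy–Schwarz, the right sides of (4.5) sum to $O((k/l)\sqrt{J\Lambda}\,\nu^2)$.

Also $\delta_J=5\sqrt k\beta$, because $B$ has rank at most $l$. So $|\langle E,Y-\pi_J(Y)\rangle|\lesssim k\beta^2$ by (2.1). As $J\lesssim\Lambda$, we conclude that
$$\sup_{Y\in\mathcal C}\big|\operatorname{est}(Y)-\langle E,Y-Y_0\rangle\big|\lesssim(k/l)\Lambda\nu^2 .$$
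Finally, $\|X-Y\|_F^2$ differs from $\|B-Y\|_F^2-2\langle E,Y-Y_0\rangle$ by a quantity independent of $Y$. Lemma 4.1 and (4.1) now give $\|X-\hat Y\|_F^2\le(1+C(k/l)\Lambda)\upsilon^2$. ∎

**Discussion.** The algorithm makes the same number of passes as LAI without power iterations. The saving is in products only. Steps 3 and 4 are global optimization problems, and we do not claim an efficient implementation.

## 5. A Lower Bound for All Algorithms

This section proves Theorem 2.3. Section 5.1 shows that NMF of a nonnegative matrix can simulate a signed problem in which each column is confined to its own orthant. Sections 5.2 and 5.3 construct such a problem with many nearly tied solutions, where weak spikes hidden in noise decide the tie. Section 5.4 shows that finding the spikes takes many products. Here $m$ and $n$ denote dimensions of the construction.

### 5.1 Simulating Box Constraints

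**Lemma 5.1.** *Let $k\ge6p\ge6$, and let $\mathcal B\subseteq[-2,2]^{m\times p}$ be a product of nonempty closed intervals. There are a positive semidefinite $X_0$, of order at most $3k+m$ and with $\|X_0\|_F\le(km)^C$, and a map $(W,H)\mapsto(Z,Z')\in\mathcal B^2$ with the following properties. For every symmetric $S\in\mathbb R^{m\times m}$ with $\|S\|_2\le10$, the matrix $X=X_0+(0\oplus S)$ is nonnegative, and:*

*(i) for each $Z\in\mathcal B$ there is $H\ge0$ with $k$ columns such that $\|X-HH^T\|_F=\|S-ZZ^T\|_F$;*

*(ii) if $W,H\ge0$ have $k$ columns and $\|X-WH^T\|_F\le100m$, then $\|S-ZZ'^T\|_F^2\le\|X-WH^T\|_F^2+1/m$.*

*Proof. Construction.* Take $p$ disjoint $3\times3$ grids of points and $k-6p$ further disjoint triples. Call the grid rows, the grid columns and the triples *lines*. There are $k$ lines. Let $F_0$ be the point–line incidence matrix.

The kernel of $F_0$ has an orthonormal basis $\Xi\in\mathbb R^{k\times p}$. Its $j$th column is $\xi=(1,1,1,-1,-1,-1)/\sqrt6$ on the three rows and three columns of grid $j$, and is zero elsewhere.

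Define $G_0\in\mathbb R^{m\times k}$ as follows. Its columns for the extra triples are zero. If entry $(i,j)$ of $\mathcal B$ ranges over $[\sqrt6s,\sqrt6t]$, then row $i$ of $G_0$ on the lines of grid $j$ is
$$(-s,\ 3+s,\ 3,\ t,\ 3-t,\ 3).$$
This vector is orthogonal to $\xi$. Adding $z\xi$ to it gives a nonnegative vector exactly when $z\in[\sqrt6s,\sqrt6t]$. Any two such vectors have inner product at least $24$.

For a large $M$ and $Z\in\mathcal B$, set
$$X_0=\begin{bmatrix}\sqrt MF_0\\G_0\end{bmatrix}\begin{bmatrix}\sqrt MF_0\\G_0\end{bmatrix}^T,\qquad H=\begin{bmatrix}\sqrt MF_0\\G_0+Z\Xi^T\end{bmatrix}\ge0 .$$
Then $HH^T=X_0+(0\oplus ZZ^T)$. This proves (i) and shows that $X$ is nonnegative outside its last diagonal block. That block has entries at least $24-10$.

*Rigidity.* For (ii), split $W$ into blocks $\sqrt MF$ and $G$, and $H$ into blocks $\sqrt MF'$ and $G'$. Put $\tau=100m/\sqrt M$. The matrices
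$$FF'^T-F_0F_0^T,\qquad GF'^T-G_0F_0^T,\qquad G'F^T-G_0F_0^T$$
have entries of magnitude at most $\tau$. Whenever column $j$ is nonzero in both $F$ and $F'$, rescale the two factors so that these columns have equal maxima. These maxima are then at most $2$.

Let $I_j$ and $I'_j$ be the sets of points where column $j$ of $F$ and of $F'$, respectively, is at least $1/(4k)$. If $\tau<1/(16k^2)$, every pair in $I_j\times I_j'$ consists of equal or collinear points. There are $6k$ ordered pairs of distinct collinear points. Each lies in some $I_j\times I_j'$, because some term contributes at least $1/(2k)$ to its entry.

One such rectangle contains at most six of these pairs, and it contains six only if $I_j=I_j'$ is a line. Indeed, if one side is a single point, it contains at most four. Otherwise, the points equal or collinear to each of two distinct points form either the line through them or a set of size at most two. A rectangle with more than four cells therefore has a line as one side and a subset of that line as the other.

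Since $k$ rectangles cover $6k$ pairs, we may permute the columns so that $I_j=I'_j$ is line $j$. A point $a$ outside line $j$ is not collinear with some point of that line, so $F_{aj},F'_{aj}\le4k\tau$. Thus $F_{aj}F'_{bj}=1+O(k^2\tau)$ for distinct $a,b$ on line $j$. Comparing through the third point shows that the three values $F_{aj}$ on the line agree up to a factor $1+O(k^2\tau)$, and likewise for $F'$. The maxima are equal, so $F$ and $F'$ both equal $F_0+O(k^2\tau)$ entrywise.

*Decoding.* Each column of $F'$ has an entry at least $1/2$, so nonnegativity shows that the entries of $G$ are $O(1)$. Hence $(G-G_0)F_0^T=O(k^3\tau)$ entrywise. The matrix $F_0$ is block diagonal with blocks of two fixed types, so
$$G=G_0+(G\Xi)\Xi^T+O(k^3\tau).$$
As $G\ge0$, each entry of $G\Xi$ is within $O(k^3\tau)$ of its interval. Let $Z$ and $Z'$ be the projections of $G\Xi$ and $G'\Xi$ onto $\mathcal B$. Then $GG'^T=G_0G_0^T+ZZ'^T+O(k^4\tau)$ entrywise, and
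$$\|S-ZZ'^T\|_F\le\|X-WH^T\|_F+O(mk^4\tau).$$
Taking $M$ to be a large fixed power of $km$ proves (ii). The decoding does not use $S$. When the rectangles are not the $k$ lines, let it return a fixed pair in $\mathcal B^2$. ∎

### 5.2 The Hard Distribution

Set
$$p=\lfloor k/6\rfloor,\quad n=\lfloor p/\varepsilon\rfloor,\quad\omega^2=2\log(e+n/p^2),\quad d=2p+\lceil16\omega^2\rceil,\quad\rho=d/n .$$
Then $\omega^2\le2\log(e+1/\varepsilon)$ and $\rho\lesssim\varepsilon\omega^2$. So for every fixed $j$,
$$\rho\,\omega^j\to0\quad\text{as }\varepsilon\to0,\text{ uniformly in }k. \tag{5.1}$$

Let $g$ be a standard normal variable, and define
$$f(t)=\tfrac12\big(e^{-\omega^2/2}-\cos\omega t\big),\qquad a=\mathbb E\,|g|f(g).$$
We have $|f|\le1$, $\mathbb Ef(g)=0$ and $a\le1$. From $|t|=\frac2\pi\int_0^\infty(1-\cos xt)x^{-2}dx$ we get
$$a=\frac1\pi\int_0^\infty\frac{\operatorname{Cov}(\cos xg,\cos\omega g)}{x^2}\,dx=\frac1{2\pi}\int_0^\infty\frac{e^{-(x-\omega)^2/2}(1-e^{-x\omega})^2}{x^2}\,dx\ge\frac c{\omega^2},$$
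where the last step keeps only $x\in[\omega,\omega+1]$.

For a large constant $K$, put
$$\theta=K\sqrt d/a^2,\qquad\lambda=\theta\sqrt d/n=K\rho/a^2,\qquad\alpha=3\sqrt\rho .$$
We fix $K$ first and $\varepsilon_0$ afterwards, and the constants in Sections 5.2 and 5.3 do not depend on $K$. By (5.1), we may assume that $K\rho$, $\alpha$, $\lambda$ and $\theta^2/n$ are below any prescribed constant.

Draw the following independently:

- a standard Gaussian $\Phi\in\mathbb R^{n\times d}$, with $P_\Phi$ the projector onto its range;
- uniform sign vectors $\chi_1,\dots,\chi_p\in\{\pm1\}^n$;
- a uniformly random orthonormal family $u_1,\dots,u_p\in\mathbb R^d$;
- a standard Gaussian element $N$ of the space of symmetric $n\times n$ matrices with the Frobenius inner product.

The spikes are $\psi_j=\chi_j\odot f(\Phi u_j)/\sqrt n$, where $f$ acts entrywise. Let $\Psi=[\psi_1,\dots,\psi_p]$.

For $z=(z^{(1)},z^{(2)})\in\mathbb R^{2n}$ we use the orthonormal coordinates $x=(z^{(1)}-z^{(2)})/\sqrt2$ and $y=(z^{(1)}+z^{(2)})/\sqrt2$. The set
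$$\mathcal K_j=\{z:\chi_j\odot z^{(1)}\ge0,\ \chi_j\odot z^{(2)}\ge0\}=\{z:\chi_j\odot y\ge|x|\}$$
is an orthant in the original coordinates. In the $(x,y)$ coordinates, define
$$S_0=\Big(2(3-\alpha)P_\Phi\oplus\tfrac{\sqrt d}nN\Big)+\alpha I,\qquad S_1=S_0+(0\oplus\lambda\Psi\Psi^T).$$

Apply Lemma 5.1, in the original coordinates, with $m=p+2n$ and $S=2I_p\oplus S_1$. The box fixes the first $p$ rows to $\sqrt2I_p$ and confines the rest of column $j$ to $\mathcal K_j\cap[-2,2]^{2n}$. The resulting $X$ is our input. Its order is at most $k/\varepsilon$.

From now on $Z$ and $Z'$ denote the last $2n$ rows of points of the box. The squared error in the simulated problem is $\|S_1\|_F^2-\mathcal G(Z,Z')$, where
$$\mathcal G(Z,Z')=\operatorname{gain}_{S_1}(ZZ'^T)-2\|Z\|_F^2-2\|Z'\|_F^2 .$$
The planted solution $Z_*$ has columns $z_j^*\in\mathcal K_j$ with coordinates $x_j^*=\Phi u_j/\sqrt{2n}$ and $y_j^*=\chi_j\odot|x_j^*|$.

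**Lemma 5.2.** *With probability at least $0.9$, the following all hold.*

1. *$\|N\|_2\le3\sqrt n$, $\|\Psi\|_2\le C$, and $\|z_j^*\|\le2$ for all $j$.*
2. *$|y^TNy|\le4\sqrt d\,\|x\|^2$ for all $j$ and $x\in\operatorname{range}\Phi$, where $y=\chi_j\odot|x|$.*
3. *$\|Z_*^TZ_*-I\|_F^2\le Cp\rho$ and $\sum_j\langle\psi_j,y_j^*\rangle^2\ge a^2p/4$.*

*Proof.* The maps $x\mapsto xx^T$ and $x\mapsto(\chi_j\odot|x|)(\chi_j\odot|x|)^T$ are 2-Lipschitz on the unit ball. Theorem A.3(a) gives the bound on $N$ and item 2, with failure probability at most $2e^{-n/2}+2pe^{-2d}$.

The vectors $\Phi u_j$ are independent standard Gaussians. So $\|z_j^*\|\le2$ for all $j$, except with probability $pe^{-n/2}$, and Theorem A.3(b) bounds $\|\Psi\|_2$.

Each entry of $Z_*^TZ_*-I$ has mean zero and variance at most $2/n$. Each $\langle\psi_j,y_j^*\rangle$ has mean $a/\sqrt2$ and variance at most $1/n$. Item 3 follows by applying Markov's inequality to the two sums of squared deviations, since $p/n\le\rho$ and $na^2$ is large. ∎

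On this event $S$ is positive semidefinite, $\|S\|_2\le10$, and
$$\|S_1\|_F\le6\sqrt d+3\sqrt d+3\sqrt{2d}+\lambda\|\Psi\|_2^2\sqrt p\le15\sqrt d .$$
So $X$ is doubly nonnegative. Lemma 5.1(i) with $Z=0$ gives $\upsilon\le15\sqrt d$ for both problems. The matrix $S_1$ has the eigenvalue $6-\alpha\ge5$ with multiplicity at least $d$, so Lemma 5.1(ii) gives $\upsilon^2\ge25(d-p)-1\ge1$. Therefore $\kappa\le(k/\varepsilon)^C$.

### 5.3 Accurate Factorizations Reveal the Spikes

**Lemma 5.3.** *Assume the event of Lemma 5.2. Let $W,H\ge0$ satisfy $\|X-WH^T\|_F\le(1+\varepsilon)\upsilon$, and decode them to $Z,Z'$. Let $\hat P$ be the projector onto the span of the $y$-parts of the columns of $Z$. If $K$ is large enough, then $\|\hat P\Psi\|_F^2\ge ca^4p$.*

*Proof.* For $z=(x,y)$ put $\Delta=\|z\|^2-2\|P_\Phi x\|^2$. Then
$$z^TS_0z=3\|z\|^2-(3-\alpha)\Delta+\tfrac{\sqrt d}n\,y^TNy. \tag{5.2}$$

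*Lower bound on $\mathcal G$.* The columns of $Z_*$ have $\Delta=0$, and $Z_*$ satisfies the box constraints. By (5.2) and Lemma 5.2,
$$\mathcal G(Z_*,Z_*)=p-\|Z_*^TZ_*-I\|_F^2+\tfrac{2\sqrt d}n\sum_jy_j^{*T}Ny_j^*+2\lambda\sum_{i,j}\langle\psi_i,y_j^*\rangle^2\ge p\big(1+(K/2-C)\rho\big).$$
Lemma 5.1 gives $\mathcal G(Z,Z')\ge\mathcal G(Z_*,Z_*)-3\varepsilon\upsilon^2-1/m$. Both subtracted terms are $O(p\rho)$, since $\varepsilon\le p/n$. For large $K$,
$$\mathcal G(Z,Z')\ge p(1+K\rho/4). \tag{5.3}$$

*The quadratic form on an orthant.* Let $z=(x,y)\in\mathcal K_j$ and $\bar y=\chi_j\odot|P_\Phi x|$. Since $\chi_j\odot y\ge|x|$,
$$\Delta=\|y\|^2-\|x\|^2+2\|x-P_\Phi x\|^2\ge\big\|\chi_j\odot y-|x|\big\|^2+\|x-P_\Phi x\|^2\ge\tfrac12\|y-\bar y\|^2 .$$
Write $y^TNy=\bar y^TN\bar y+(y-\bar y)^TN(y+\bar y)$. Items 1 and 2 of Lemma 5.2 give
$$\tfrac{\sqrt d}n\,y^TNy\le4\rho\|z\|^2+6\sqrt{2\rho\Delta}\,\|z\|\le13\rho\|z\|^2+2\Delta .$$
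With $\mu=1+13\rho\le2$, equation (5.2) yields $z^TS_0z\le(2+\mu)\|z\|^2$ on $\mathcal K_j$.

*Upper bound on $\mathcal G$.* For $z,z'\in\mathcal K_j$, put $z_\pm=(z\pm z')/2$. Since $z_+\in\mathcal K_j$ and $S_0$ is positive semidefinite,
$$2z^TS_0z'-2\|z\|^2-2\|z'\|^2\le2\mu\|z_+\|^2-4\|z_-\|^2\le2\mu\langle z,z'\rangle .$$
Sum this over the columns, and let $Y=ZZ'^T$. We have $\operatorname{tr}Y\le\sqrt p\|Y\|_F$. Left multiplication by $\hat P$ leaves the $(y,y)$ block of $Y$ unchanged. Therefore
$$\mathcal G(Z,Z')\le2\big(\mu\sqrt p+\lambda\|\Psi\|_2\|\hat P\Psi\|_F\big)\|Y\|_F-\|Y\|_F^2\le\big(\mu\sqrt p+C\lambda\|\hat P\Psi\|_F\big)^2 .$$
Compare this with (5.3), using $\sqrt{1+K\rho/4}\ge1+K\rho/10$. For $K\ge260$ we obtain $C\lambda\|\hat P\Psi\|_F\ge\sqrt p\,K\rho/20=\sqrt p\,\lambda a^2/20$. ∎

### 5.4 Finding a Spike Takes Many Products

We first bound the progress of any algorithm in terms of the overlap between two independent spikes.

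**Lemma 5.4.** *Let $\psi$ be a random vector independent of $N$, with $\|\psi\|\le1$. Let $\psi'$ be an independent copy and $s=\langle\psi,\psi'\rangle$. Suppose that an algorithm makes $T\le n$ products with $N+\theta\psi\psi^T$, and let $P_T$ project onto the span of its queries. For every $\eta>0$,*
$$\mathbb E\|P_T\psi\|^2\le\eta+\frac{\sqrt{T\mathcal M}}\eta,\qquad\text{where }\ \mathcal M=\mathbb E\big[s^2\exp\big(\theta^2\min\{s^2,2\eta|s|\}\big)\big].$$

*Proof.* We may assume that the algorithm is deterministic and makes $T$ orthonormal queries. The projector $P_t$ onto the first $t$ queries is determined by the first $t-1$ answers. Knowing the first $t$ answers for a symmetric matrix $A$ is equivalent to knowing the orthogonal projection
$$\mathcal P_t(A)=A-(I-P_t)A(I-P_t).$$

Let $\mathbb E_0$ denote expectation when $A=N$. By induction on $t$, the unrevealed part of $N$ is a standard Gaussian given the past. So answer $t$ reveals a standard Gaussian element $N_t$ of the range of $\mathcal P_t-\mathcal P_{t-1}$. With the spike $\psi$ present, its mean is shifted by $m_t=\theta(\mathcal P_t-\mathcal P_{t-1})(\psi\psi^T)$.

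Let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $\|P_t\psi\|^2\le\eta$. The event $\{t\le\tau\}$ is determined by the first $t-1$ answers. The likelihood ratio of the first $\tau$ answers is
$$L_\psi=\exp\sum_{t\le\tau}\big(\langle N_t,m_t\rangle-\tfrac12\|m_t\|_F^2\big).$$

For two spikes, $L_\psi L_{\psi'}$ is the product of two factors. The first is the likelihood ratio for the shifts $1_{t\le\tau}m_t+1_{t\le\tau'}m'_t$, and it has mean one. The second is
$$\exp\sum_{t\le\min(\tau,\tau')}\langle m_t,m_t'\rangle=\exp\big(\theta^2(s^2-(s-b)^2)\big),\qquad b=\langle P_{\min(\tau,\tau')}\psi,\psi'\rangle .$$
Since $|b|\le\eta$, we get $\mathbb E_0[L_\psi L_{\psi'}]\le\exp(\theta^2\min\{s^2,2\eta|s|\})$.

The event $\{\|P_T\psi\|^2>\eta\}=\{\tau<T\}$ is determined by the first $\tau$ answers. Its probability with the spike present is therefore
$$\mathbb E_\psi\mathbb E_0[L_\psi1_{\tau<T}]\le\frac1\eta\,\mathbb E_0\big\langle P_T,\mathbb E_\psi[L_\psi\psi\psi^T]\big\rangle\le\frac{\sqrt T}\eta\Big(\mathbb E_0\big\|\mathbb E_\psi[L_\psi\psi\psi^T]\big\|_F^2\Big)^{1/2}.$$
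The last expectation equals $\mathbb E_{\psi,\psi'}\big[s^2\,\mathbb E_0L_\psi L_{\psi'}\big]\le\mathcal M$. The lemma follows because $\|\psi\|\le1$. ∎

**Lemma 5.5.** *Let $u,u'$ be independent uniform unit vectors in a fixed subspace of $\mathbb R^d$ of dimension at least $d/2$, independent of $\Phi$. Let $s=\langle f(\Phi u),f(\Phi u')\rangle/n$. If $\theta^2\le n/32$ and $\theta^2\eta\le d/8$, then*
$$\mathbb E_{\Phi,u,u'}\big[s^2\exp\big(\theta^2\min\{s^2,2\eta|s|\}\big)\big]\lesssim1/n .$$

*Proof.* Let $r=\langle u,u'\rangle$. Given $u$ and $u'$, the variable $s$ is an average of $n$ independent variables in $[-1,1]$ with mean
$$\varphi(r)=\tfrac14e^{-\omega^2}\big(\cosh(\omega^2r)-1\big).$$
The inequality $\cosh(\omega^2r)-1\le r^2(\cosh\omega^2-1)$ gives $0\le\varphi(r)\le r^2/8$. The inequalities $\cosh x-1\le x^2e^{|x|}$ and $2|r|\le1+r^2$ give
$$\varphi(r)^2\le\omega^8e^{-\omega^2}r^4e^{\omega^2r^2}\lesssim\frac{d^2}n\,r^4e^{dr^2/16},$$
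where we used $e^{-\omega^2/2}\le d^2/n$ and $\omega^2\le d/16$.

Write $s=\varphi(r)+\xi$. By considering which of $\varphi(r)$ and $|\xi|$ is larger, we find
$$\theta^2\min\{s^2,2\eta|s|\}\le4\theta^2\eta\varphi(r)+4\theta^2\xi^2\le dr^2/16+n\xi^2/8 .$$
Hoeffding's inequality gives $\Pr(|\xi|>t\mid u,u')\le2e^{-nt^2/2}$. Integrating over $\xi$ bounds the expectation by a constant times
$$\mathbb E\big[(\varphi(r)^2+1/n)e^{dr^2/16}\big]\lesssim\frac1n\,\mathbb E\big[(1+d^2r^4)e^{dr^2/8}\big].$$
The last expectation is $O(1)$, because $\Pr(|r|>t)\le2e^{-dt^2/4}$ by Theorem A.3(c). ∎

*Proof of Theorem 2.3.* Run the algorithm on $X$ and decode its output. We may assume $T+p\le n$, since otherwise the bound already holds. With probability at least $0.9\cdot\frac23$, the event of Lemma 5.2 holds and the algorithm succeeds. By Lemma 5.3, some fixed index $j$ satisfies
$$\mathbb E\|\hat P\psi_j\|^2\ge2\eta,\qquad\eta=c_1a^4,$$
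for an absolute constant $c_1>0$. Decrease $c_1$ so that $K^2c_1\le1/8$. Then $\theta^2\eta\le d/8$.

Condition on $\Phi$, on all the signs $\chi_i$, and on all $u_i$ with $i\ne j$. Each product with $X$ can then be computed from one product with $N+\theta\psi_j\psi_j^T$. Append at most $p$ queries that span the range of $\hat P$.

The vector $u_j$ is now uniform on the unit sphere of a subspace of dimension $d-p+1\ge d/2$. The signs $\chi_j$ cancel in the overlap of two copies of $\psi_j$. Apply Lemma 5.4, and average over the conditioning using Jensen's inequality and Lemma 5.5:
$$2\eta\le\eta+\frac C\eta\sqrt{\frac{T+p}n}.$$
Thus $T+p\ge c\eta^4n\ge cn/\omega^{32}$. By (5.1), $p$ is at most half of the last quantity when $\varepsilon_0$ is small. Finally, $n\ge ck/\varepsilon$ and $\omega^2\lesssim\log(e+\frac1{k\varepsilon})$. ∎

**Discussion.** Theorem 2.3 places no restriction on how products are chosen or used. It covers any compression built from products, followed by any number of iterations on the full matrix, as in the Iterative Refinement of [12]. A method that reads $X$ only through $O(k)$ products per iteration needs $\widetilde\Omega(1/\varepsilon)$ iterations to guarantee the ratio $1+\varepsilon$.

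The proof also allows the output to have $W\ne H$ while being compared with the symmetric optimum. Relaxing the symmetry constraint therefore does not avoid the bound.

## 6. Conclusion

We have analyzed the cost of relative-error NMF and SymNMF in the matrix–vector model. For $k\ge2$, factoring a truncated SVD or a range finder approximation takes rank $\Theta(k/\varepsilon^2)$ as $\varepsilon\to0$. Estimating the contribution of the discarded part saves a factor $1/\varepsilon$ in products, up to a logarithm. For $k\ge6$, small $\varepsilon$, and inputs with $\kappa\le(k/\varepsilon)^C$ for a large constant $C$, no algorithm can save more than a further polylogarithmic factor.

We have not determined the exact logarithmic factors, whether the dependence on $\kappa$ is necessary, or the complexity for $k\le5$. It would also be useful to know whether the correction in Section 4 can guide a practical local method.

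## Appendix A. Theorems from Randomized Linear Algebra and Probability

**Theorem A.1** ([11, Theorem 10.5, Corollary 10.10, Propositions 10.1 and 10.2]). *Let $l=r+s\le\min(m,n)$ with $r,s\ge2$, let $P$ be as in Section 2.1, and write $\sigma_i=\sigma_i(X)$. Then*
$$\mathbb E\|X-PX\|_2\le\Big[\Big(1+\sqrt{\tfrac r{s-1}}\Big)\sigma_{r+1}^{2q+1}+\tfrac{e\sqrt l}s\Big(\sum_{i>r}\sigma_i^{2(2q+1)}\Big)^{1/2}\Big]^{1/(2q+1)} .$$
*For $q=0$, $\mathbb E\|X-PX\|_F\le(1+\frac r{s-1})^{1/2}(\sum_{i>r}\sigma_i^2)^{1/2}$. A standard Gaussian $r\times l$ matrix $G$ satisfies $\mathbb E\|G^\dagger\|_2\le e\sqrt l/s$. A standard Gaussian matrix of any size $a\times b$ has expected spectral norm at most $\sqrt a+\sqrt b$.*

**Theorem A.2** (Hanson–Wright; see [17, Theorem 6.2.1]). *For $M\in\mathbb R^{n\times n}$, a standard Gaussian $G\in\mathbb R^{n\times l}$ and $x>0$, with probability at least $1-2e^{-x}$,*
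$$\big|\operatorname{tr}(G^TMG)/l-\operatorname{tr}M\big|\le C\big(\|M\|_F\sqrt{x/l}+\|M\|_2\,x/l\big).$$

**Theorem A.3** (see [17, Chapters 4, 5 and 7]).

*(a) Let $h$ be a 2-Lipschitz map from the unit ball of $\mathbb R^d$ to the unit ball of a Euclidean space, and let $N$ be a standard Gaussian in that space. Then $\Pr(\sup_x|\langle N,h(x)\rangle|>2\sqrt d+t)\le2e^{-t^2/2}$. This combines the Sudakov–Fernique inequality with Gaussian concentration.*

*(b) An $n\times p$ matrix with $p\le n$ and independent centered entries in $[-1,1]$ has spectral norm at most $C\sqrt n$ with probability at least $0.99$.*

*(c) If $u$ is a uniform unit vector in $\mathbb R^d$ and $v$ is a fixed unit vector, then $\Pr(|\langle u,v\rangle|>t)\le2e^{-dt^2/2}$.*
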